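# Matrix Schedules and the Minimax Rate of Off-Policy Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the value function of one policy from a trajectory of another, using linear features, is a central problem in Reinforcement Learning. One-step methods can fail on it with any amount of data, while long importance-weighted returns can have exponentially large variance. We determine the best error that any method can guarantee. Suppose the value function is linear in $d$ features of leverage at most $\kappa$, and the importance ratios have conditional second moment at most $\chi>\gamma^{-2}$. After $n$ transitions with noise level $\sigma$, the minimax squared error is, for large $n$, of order

$$\frac{\sigma^2}{(1-\gamma)^2\,n}\sum_{i=1}^d\Big(\frac{\kappa}{i}\Big)^{p},\qquad p=\frac{\log(\gamma^2\chi)}{\log(\gamma^{-2})}.$$

We assume neither Bellman completeness, nor state coverage, nor a well-conditioned TD matrix. The rate is attained by a $\lambda$-schedule whose entries are projection matrices, so that each direction in feature space has its own multi-step return. The same schedule makes off-policy TD converge without a gradient correction. Scalar schedules, even when tuned to the instance, can lose a factor $d^{\min(p,1)}$, up to logarithms.

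## 1 Introduction

The prediction problem in Reinforcement Learning (RL) is to estimate the value function of a target policy. Often the state space is too large for a table and the data come from a different behaviour policy. The usual approach is then to fit a linear function of state features, correcting the action probabilities by importance sampling.

The two classical methods fail here for different reasons. The Monte-Carlo return multiplies many importance ratios and can have infinite variance. One-step Temporal Difference (TD) learning can diverge (Baird, 1995). Gradient corrections restore stability (Sutton et al., 2009), but they solve the same linear equation, whose matrix can be singular or nearly so.

Multi-step returns lie between these extremes. Deb, Gandhi and Bhatnagar (2021) introduced $\lambda$-schedules, which allow any mixture of such returns, and built TD, GTD and TDC algorithms on them. They left open how to choose the schedule and what it does to bias and variance.

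### 1.1 Motivation and Contributions

To choose a schedule we need to know what is achievable. We therefore ask how well any algorithm can solve off-policy linear prediction, and which combination of returns achieves this.

1. **The minimax rate.** We prove upper and lower bounds of the order displayed in the abstract (Corollary 4.6). Their ratio is at most an absolute constant times $(\gamma^2\chi)^2(1+1/p)^2$. Besides the familiar threshold $\gamma^2\chi=1$ for finite Monte-Carlo variance, there is a second transition at $\gamma^4\chi=1$. Beyond it, a few directions account for most of the error.

2. **The sample complexity at every accuracy.** Error $\varepsilon$ requires, and can be achieved with,
$$\kappa^{1+p}+\frac{\sigma^2}{\varepsilon^2}\sum_{i=1}^d(\kappa/i)^p\tag{1}$$
transitions, up to factors polynomial in the horizon, the mixing time, $\chi$, $1/p$ and $\log\kappa$.

3. **An optimal schedule.** We replace the scalars $\lambda_k$ by projection matrices learned from data. The resulting TD matrix is positive definite, so the plain TD update converges (Theorem 4.2).

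4. **Scalar schedules do not suffice.** There is an instance on which all of them are polynomially worse than the minimax rate (Theorem 4.7).

5. **Bias against variance.** When the value function is not linear, the smallest approximation factor compatible with an $n^{-1/2}$ statistical error has order $\kappa^{p/2}$ (Theorem 4.8).

## 2 Off-policy TD($\Lambda$)-schedule

We consider a finite Markov decision process with discount factor $\gamma\in(0,1)$. A behaviour policy $\mu$ generates $s_0,a_0,R_1,s_1,\dots$ from an arbitrary initial distribution. The law of $R_{t+1}$ depends only on $(s_t,a_t,s_{t+1})$ and has finite variance. The behaviour chain has stationary distribution $d^\mu$, and $\mathbb E$ denotes expectation for the stationary trajectory.

The target policy $\pi$ uses only actions that $\mu$ uses. It has transition matrix $P$ and value function $V^\pi$. We measure error by $\|V\|_D^2=\sum_s d^\mu(s)V(s)^2$. Let $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$ and $\rho_{i:j}=\rho_i\cdots\rho_j$, with empty products equal to one.

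The features are $\phi_t=\phi(s_t)\in\mathbb R^d$, and $C=\mathbb E[\phi_t\phi_t^T]$ is invertible. We are given numbers $\chi$ and $\kappa$ such that, for all $s$,

$$\sum_a\frac{\pi(a|s)^2}{\mu(a|s)}\le\chi,\qquad \phi(s)^TC^{-1}\phi(s)\le\kappa.\tag{2}$$

The first bound holds if $\rho_t\le\chi$. The second, the *leverage* bound, holds if $\|\phi\|\le1$ and $C\succeq I/\kappa$. Averaging it over $s$ shows $\kappa\ge d$. We write

$$H=\frac1{1-\gamma},\qquad v=\gamma^2\chi=\gamma^{-2p},\qquad \Psi=\sum_{i=1}^d(\kappa/i)^p,$$

and treat the case $v>1$, that is, $p>0$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or operator) norm and the Frobenius norm.

We now define the algorithm. Let $\psi=W\phi$ for an invertible matrix $W$, and put

$$V_\theta=\theta^T\psi,\qquad \delta_t(\theta)=R_{t+1}+\gamma V_\theta(s_{t+1})-V_\theta(s_t).$$

A *matrix schedule* consists of lookaheads $m_0\ge\dots\ge m_J\ge1$ and mutually orthogonal projections $\Pi_0,\dots,\Pi_J$ that sum to $I$. Put $L=m_0$ and $\Lambda_k=\sum_{j:m_j>k}\Pi_j$. The **TD($\Lambda$)-schedule** update is

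$$\theta_{t+1}=\theta_t+\alpha_t\rho_t\delta_t(\theta_t)z_t,\qquad z_t=\sum_{k=0}^{L-1}\gamma^k\rho_{t-k:t-1}\Lambda_k\psi_{t-k}.\tag{3}$$

This is the off-policy update of Deb et al. (2021) with $\lambda_1\cdots\lambda_k$ replaced by $\Lambda_k$. Directions in the range of $\Pi_j$ use the $m_j$-step return.

The mean update is $b-A\theta$, where

$$A=\mathbb E[\rho_tz_t(\psi_t-\gamma\psi_{t+1})^T],\qquad b=\mathbb E[\rho_tR_{t+1}z_t].$$

Let $M_k=\gamma^k\mathbb E[\rho_{0:k-1}\phi_0\phi_k^T]$. Stationarity and telescoping give

$$A=\sum_{k<L}\Lambda_kW(M_k-M_{k+1})W^T=\sum_j\Pi_jW(C-M_{m_j})W^T.\tag{4}$$

The two lemmas of this section are proved in Appendix A1.

**Lemma 2.1.** *If $C=I$, then for all $k\ge0$ and $u\in\mathbb R^d$,*

$$\mathbb E[(\rho_{0:k-1}u^T\phi_0)^2]\le\chi^k\|u\|^2,\qquad \|M_k\|_F\le\gamma^k\sqrt\kappa.$$

The second inequality explains the rate. At most $\kappa\gamma^{2k}$ singular values of $M_k$ exceed one. We may therefore expect the $i$-th hardest direction to need only a lookahead $k$ with $\kappa\gamma^{2k}\approx i$. That lookahead costs a variance factor $v^k\approx(\kappa/i)^p$. The remaining task is to fit the singular directions of different matrices $M_k$ into one stable system.

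### 2.1 Nested schedule

Let $\eta=1/(2+p)$ and $q=\lceil8/\eta\rceil$. Let $J\ge0$ be the least integer with $4^{J+1}\ge d$. For $0\le j\le J$, let $m_j$ be the least integer with

$$\gamma^{m_j}\sqrt\kappa\le(1-\eta)2^j.\tag{5}$$

Since $4^j\le d\le\kappa$, we have $m_j\ge1$.

Put $S_m=\sum_{k<m}v^{k/2}$. Comparison with an integral gives $S_m\le Hv^{m/2}/p$. Also $(1-\eta)^{-2p}\le e^2$. The minimality of $m_j$ therefore gives

$$v^{m_j}\le e^2v\,(\kappa/4^j)^p,\qquad \sum_jv^{m_j}\le e^2v(1+1/p)\kappa^p,\qquad \sum_j4^jS_{m_j}^2\le\frac{10\,vH^2\Psi}{p^2}.\tag{6}$$

For the last bound, note that the indices $i\in(4^{j-1},4^j]$ contribute at least $\frac34 4^j(\kappa/4^j)^p$ to $\Psi$.

**Lemma 2.2.** *Given any $d\times d$ matrices $B_0,\dots,B_J$, one can compute mutually orthogonal projections $\Pi_0,\dots,\Pi_J$ that sum to $I$ and satisfy*

$$\operatorname{rank}\Pi_j\le8q\,4^j,\qquad \Big\|\sum_{j\ge1}\Pi_jB_j\Big\|^2\le\frac2q\max_{j}4^{-j}\|B_j\|_F^2.$$

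**Algorithm 1: Nested schedule**

1. On a pilot stretch of the trajectory, estimate $C$ and $M_{m_0},\dots,M_{m_J}$ by time averages $\hat C$ and $\hat M_{m_j}$.
2. Set $W=\hat C^{-1/2}$ and $B_j=W\hat M_{m_j}W^T$.
3. Return $W$, the lookaheads (5), and the projections of Lemma 2.2.

## 3 Least-Squares $\Lambda$-schedule Algorithms

For finite-sample guarantees we solve the sample version of $A\theta=b$. Averages over a block of the trajectory use only windows that lie inside the block. If a matrix to be inverted is singular, the algorithm returns zero.

**Algorithm 2: LSTD($\Lambda$)-schedule**

1. Cut the trajectory into four equal blocks and discard the first and third.
2. Run Algorithm 1 on the second block.
3. Compute the time averages $\hat A$ and $\hat b$ on the fourth block. Return $\hat\theta=\hat A^{-1}\hat b$.

The next algorithm needs fewer samples before its guarantee begins. It tries short returns first, and passes only the troublesome directions on to longer ones. Let

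$$\beta_1=\frac{\eta}{64(J+1)},\qquad q_1=\lceil\beta_1^{-2}\rceil,\qquad r_j=\min(d,q_14^j)\ \text{ for }j\ge0,\qquad r_{-1}=0.$$

**Algorithm 3: Peeling LSTD($\Lambda$)-schedule**

1. Cut the trajectory into $2(J+2)$ equal blocks and discard the odd-numbered ones.
2. Compute $\hat C$ from $N_0=\lceil3\kappa\beta_1^{-2}\log(200d)\rceil$ equally spaced states of the first remaining block. Set $W=\hat C^{-1/2}$ and $Q_J=I$.
3. For $j=J,\dots,0$:
   - On the next block, compute $\hat A_j$ and $\hat b_j$ for the ordinary $m_j$-step trace $\sum_{k<m_j}\gamma^k\rho_{t-k:t-1}\psi_{t-k}$.
   - Let $Q_{j-1}$ project onto $r_{j-1}$ leading left singular vectors of $Q_j(I-\hat A_j)$, chosen in the range of $Q_j$.
   - Set $\Pi_j=Q_j-Q_{j-1}$.
4. Return the solution $\hat\theta$ of $\sum_j\Pi_j(\hat A_j\theta-\hat b_j)=0$.

Both algorithms take time polynomial in $n$ and $d$.

## 4 Convergence Analysis

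We use the following assumptions.

**Assumption 1.** The bounds (2) hold, and $\gamma^2\chi>1$.

**Assumption 2.** The behaviour chain is irreducible and aperiodic. From any state, its law after $\tau$ steps is within total variation $1/4$ of $d^\mu$.

**Assumption 3.** $V^\pi=V_{\theta_*}$ for some $\theta_*$, and $\mathbb E[\rho_t^2\delta_t(\theta_*)^2\mid s_t]\le\sigma^2$.

Below, $c$ denotes an absolute constant. We write $\mathrm{poly}$ for a fixed polynomial in $\chi$, $H$, $\tau$, $1/p$ and $\log(2\kappa)$. Both may change from line to line. Since $p\le\chi H$, each of $1/\eta$, $q$, $q_1$, $J$ and $L$ is at most $\mathrm{poly}$.

Replacing $\phi$ by $C^{-1/2}\phi$ and $W$ by $WC^{1/2}$ changes neither $\psi$ nor $B_j$. In proving upper bounds we therefore take $C=I$, in which case $W^TW=\hat C^{-1}$. With $\beta=\eta/64$, call the pilot *accurate* if, in these coordinates,

$$\|\hat C-I\|\le\beta,\qquad \sum_j\|\hat M_{m_j}-M_{m_j}\|_F^2\le\beta^2.$$

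**Proposition 4.1.** *Let Assumptions 1 and 2 hold.*

*(a) A stationary pilot of length at least $\mathrm{poly}\cdot d\kappa^{1+p}$ is accurate with probability at least $0.98$.*

*(b) If the pilot is accurate, the Nested schedule satisfies*

$$\|I-A\|\le1-\frac\eta8,\qquad \mathbb E\|z_t\|^2\le\mathrm{poly}\cdot\Psi,\qquad \mathbb E\|A^{-1}z_t\|^2\le c\,v(1+1/p)^2H^2\Psi.$$

*Proof.* See Appendix A3. ∎

### 4.1 Convergence of TD($\Lambda$)-schedule

We use the following case of Theorem 2 of Tsitsiklis and Van Roy (1997). Let $X_t$ be a finite, irreducible, aperiodic Markov chain. Let the step-sizes be positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. If $u^T\mathbb E[A(X_t)]u>0$ for all $u\ne0$, then the recursion $\theta_{t+1}=\theta_t+\alpha_t(b(X_t)-A(X_t)\theta_t)$ converges almost surely to $\mathbb E[A(X_t)]^{-1}\mathbb E[b(X_t)]$.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, let the reward be a function of the transition, and take step-sizes as above. With the Nested schedule of an accurate pilot, the iterates (3) converge almost surely to $\bar\theta=A^{-1}b$. Under Assumption 3, $\bar\theta=\theta_*$.*

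*Proof.* Let $X_t$ consist of the last $L$ transitions, ending in $s_{t+1}$. On the windows of positive probability, this chain is irreducible and aperiodic. Proposition 4.1 gives $u^TAu\ge\eta\|u\|^2/8$, so the cited result applies.

Under Assumption 3, the Bellman equation says that $\rho_t\delta_t(\theta_*)$ has mean zero given the history up to $s_t$. That history determines $z_t$. Hence $b-A\theta_*=0$. ∎

### 4.2 Convergence rates of the least-squares algorithms

We now give the main upper bound.

**Theorem 4.3.** *Under Assumptions 1–3, if $n\ge\mathrm{poly}\cdot d\kappa^{1+p}$, then with probability at least $0.9$ Algorithm 2 satisfies*

$$\|V_{\hat\theta}-V^\pi\|_D^2\le c\,v(1+1/p)^2\,\frac{\sigma^2H^2\Psi}{n}.$$

*Proof.* We use the standard facts (F1) and (F2) of Appendix A2. By (F1), at a cost of $0.02$ in probability, we may treat the two retained blocks as independent and stationary. At a further cost of $0.02$, the pilot is accurate. Condition on such a pilot, so that $\|W\|^2\le2$ and $\|A^{-1}\|\le8/\eta$.

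Let $N\ge n/8$ be the number of terms in $\hat A$. Since $\|\psi_t-\gamma\psi_{t+1}\|^2\le8\kappa$, (F2) gives

$$\mathbb E\|\hat A-A\|_F^2\le\frac{c(\tau+L)\chi\kappa\,\mathbb E\|z_t\|^2}{N}\le\frac{\mathrm{poly}\cdot\kappa\Psi}{n}.$$

We have $\Psi\le d\kappa^p$. By Markov's inequality, $\|\hat A-A\|\le\eta/16$ except with probability $0.02$. On this event $\|\hat A^{-1}A\|\le2$, and so

$$\|\hat\theta-\theta_*\|\le2\|A^{-1}\xi\|,\qquad \xi=\hat b-\hat A\theta_*=\frac1N\sum_t\rho_t\delta_t(\theta_*)z_t.$$

The summands are martingale differences, as in the proof of Theorem 4.2. Therefore

$$\mathbb E\|A^{-1}\xi\|^2\le\frac{\sigma^2}{N}\,\mathbb E\|A^{-1}z_t\|^2.$$

Finally, $\|V_{\hat\theta}-V^\pi\|_D^2\le2\|\hat\theta-\theta_*\|^2$. Proposition 4.1 and Markov's inequality at level $0.02$ complete the proof. ∎

**Theorem 4.4.** *Under Assumptions 1–3, if $n\ge\mathrm{poly}\cdot\kappa^{1+p}$, then with probability at least $0.9$ Algorithm 3 satisfies $\|V_{\hat\theta}-V^\pi\|_D^2\le\mathrm{poly}\cdot\sigma^2\Psi/n$.*

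*Proof.* See Appendix A4. ∎

### 4.3 Optimality

An *estimator* is any rule, possibly randomized, that maps $n$ transitions to a function $\hat V$. It may know the features, both policies and all constants. Let $\mathcal R_n$ be the infimum of the numbers $r$ for which some estimator has $\|\hat V-V^\pi\|_D^2\le r$ with probability at least $0.9$ on every instance satisfying Assumptions 1–3.

**Theorem 4.5.** *Let $\kappa\ge4d$, $\tau\ge H$ and $\sigma>0$. For every $n$,*

$$\mathcal R_n\ge\frac{\sigma^2H^2\Psi}{12800\,v\,n}.$$

*Moreover, $\mathcal R_n=\infty$ if $n\le\kappa^{1+p}/(2\chi)$.*

*Proof.* **The ladder.** The states are pairs $(k,x)$, with depth $k\in\{0,\dots,K\}$ and $x\in\{\pm1\}^d$. There are two actions:

- *continue* moves to $(k^+,x)$, where $k^+=\min(k+1,K)$;
- *restart* moves to depth $0$, draws a new uniform $x$, and pays zero.

The target policy always continues. The behaviour policy continues with probability $1/\chi$, so the first bound in (2) holds.

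In stationarity, $x$ is uniform and independent of the depth. The depth has law $\nu$ with $\sum_{l\ge k}\nu_l=\chi^{-k}$ for $k\le K$. Two copies of the chain couple at the first restart, and $\chi^{-\tau}\le\gamma^{2H}<1/4$. So Assumption 2 holds. We start the chain in stationarity.

Take features $\phi_i(k,x)=f_i(k)x_i$, with profiles $f_i$ chosen below. Then $C$ is diagonal, with $C_{ii}=\sum_k\nu_kf_i(k)^2$. Given $\theta\in\mathbb R^d$, let continuing from $s$ to $s'$ pay a Gaussian reward with mean $\theta^T(\phi(s)-\gamma\phi(s'))$ and variance $\sigma^2/\chi$. Then $V^\pi=\theta^T\phi$, and Assumption 3 holds.

**Reduction to the profiles.** We use Assouad's argument. Put

$$I_i=\sum_k\nu_k\big(f_i(k)-\gamma f_i(k^+)\big)^2,\qquad \epsilon_i^2=\frac{\sigma^2}{25\,nI_i},$$

and draw $\theta_i=\pm\epsilon_i$ with independent uniform signs. Flipping the $i$-th sign changes the law of the data by Kullback–Leibler divergence $2n\epsilon_i^2I_i/\sigma^2=0.08$. By Pinsker's inequality, any guess of that sign is wrong with probability at least $0.4$.

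Projecting $\hat V$ onto the span of the features does not increase its error. Guess each sign from the corresponding coefficient. The squared error is then at least

$$Y=\sum_iC_{ii}\epsilon_i^2\,\mathbf 1\{\text{sign } i\text{ is wrong}\}.$$

With $w=\sum_iC_{ii}\epsilon_i^2$, we have $Y\le w$ and $\mathbb EY\ge0.4w$. So $Y\ge w/4$ with probability at least $0.2$. Provided the leverage bound holds, this shows

$$\mathcal R_n\ge\frac{\sigma^2}{100\,n}\sum_i\frac{C_{ii}}{I_i}.\tag{7}$$

**Profiles for $p\le2$.** Let $k_i\ge0$ be the largest integer with $\gamma^{-2k_i}\le\kappa/(4i)$. Take $K=k_1$ and

$$f_i(k)=\min(\gamma^{-k},\gamma^{k-2k_i}).$$

Since $f_i(k)\ge\gamma^k$ and $\gamma^2>1/\chi$,

$$C_{ii}\ge\frac{1-1/\chi}{1-\gamma^2/\chi}\ge\frac12.$$

With $y=\gamma^{-2k}$, the leverage at depth $k$ is therefore at most

$$2\sum_i\min\Big(y,\frac{\kappa^2}{16i^2y}\Big)\le2\int_0^\infty\min\Big(y,\frac{\kappa^2}{16t^2y}\Big)dt=\kappa.$$

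The terms of $I_i$ vanish for $k<k_i$. For $k\ge k_i$ we have $|f_i(k)-\gamma f_i(k^+)|\le(1-\gamma^2)\gamma^{-k_i}$. Hence $I_i\le4H^{-2}v^{-k_i}$, and

$$\frac{C_{ii}}{I_i}\ge\frac{H^2v^{k_i}}8\ge\frac{H^2}{8v}\Big(\frac{\kappa}{4i}\Big)^p\ge\frac{H^2}{128v}\Big(\frac\kappa i\Big)^p.$$

Now (7) gives the bound.

**Profiles for $p>2$.** Let $K$ be the largest integer with $\gamma^{-2K}\le\kappa$. Take $f_1(k)=\gamma^{-k}$, and $f_i(k)=\mathbf 1\{\gamma^{-2k}\le\kappa/2\}$ for $i\ge2$.

Clearly $C_{11}\ge1$. Since $\chi^{-k}\le\gamma^{2k}$, the depths with $\gamma^{-2k}>\kappa/2$ have mass below $1/2$. So $C_{ii}\ge1/2$. The leverage is at most $\kappa$ at those depths, and at most $\kappa/2+2(d-1)\le\kappa$ at the others.

Here $I_1=H^{-2}v^{-K}$ and $\Psi\le2\kappa^p$. Thus $C_{11}/I_1\ge H^2\Psi/(2v)$, and (7) again gives the bound.

**Small samples.** The last profiles satisfy (2) for every $p$. Take $\theta=\pm(t,0,\dots,0)$. The two laws of the data agree until depth $K$ is visited. This has probability at most $n\chi^{-K}\le n\chi/\kappa^{1+p}\le1/2$. For one of the two signs, the error is then at least $t$ with probability at least $1/4$. Since $t$ is arbitrary, $\mathcal R_n=\infty$. ∎

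Theorems 4.3–4.5 give our main result.

**Corollary 4.6.** *Let $\kappa\ge4d$, $\tau\ge H$ and $\sigma>0$. For $n\ge\mathrm{poly}\cdot d\kappa^{1+p}$,*

$$\frac1{c\,v}\cdot\frac{\sigma^2H^2\Psi}{n}\ \le\ \mathcal R_n\ \le\ c\,v(1+1/p)^2\cdot\frac{\sigma^2H^2\Psi}{n}.$$

*For every $\varepsilon>0$, the least $n$ with $\mathcal R_n\le\varepsilon^2$ equals (1) up to a factor $\mathrm{poly}$.*

For fixed $p$, the rate has three regimes.

| Regime | Exponent | Order of $\Psi$ |
|---|---|---|
| $\gamma^4\chi<1<\gamma^2\chi$ | $0<p<1$ | $d^{1-p}\kappa^p$ |
| $\gamma^4\chi=1$ | $p=1$ | $\kappa\log(2d)$ |
| $\gamma^4\chi>1$ | $p>1$ | $\kappa^p$ |

### 4.4 Scalar schedules and approximation error

A scalar schedule has $\lambda_k\in[0,1]$, with finitely many nonzero terms. It uses (3) with $\psi=\phi$ and $\Lambda_k=\lambda_1\cdots\lambda_kI$. The TD, GTD and TDC versions of a schedule all aim at the same equation $A\theta=b$.

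Let $\Gamma=\mathbb E[\rho_t^2\delta_t(\theta_*)^2z_tz_t^T]$. By the martingale central limit theorem, the solution of the sample equation has asymptotic covariance $A^{-1}\Gamma A^{-T}/n$. We therefore define

$$\mathrm{Risk}(\lambda)=\operatorname{tr}(CA^{-1}\Gamma A^{-T}),$$

with $\mathrm{Risk}(\lambda)=\infty$ if $A$ is singular.

**Theorem 4.7.** *Let $r=\lceil(1+p)\log_4\kappa\rceil$, and suppose $4r/\gamma^2\le d\le(1-1/\chi)\kappa$ and $\tau\ge H$. There is an instance satisfying Assumptions 1–3 on which every scalar schedule has*

$$\mathrm{Risk}(\lambda)\ge c_{\gamma,\chi}\,\frac{\sigma^2d\kappa^p}{(\log\kappa)^p},$$

*where $c_{\gamma,\chi}>0$ depends only on $\gamma$ and $\chi$.*

*Proof.* See Appendix A5. ∎

By Lemma 2.1, the ordinary $L$-step return has risk at most $\sigma^2dS_L^2/\eta^2$, which is of order $\sigma^2d\kappa^p$. In the worst case, then, scalar mixing improves on a single return by at most logarithmic factors. Matrix mixing improves on it by $d^{\min(p,1)}$, up to a logarithm.

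We finally drop Assumption 3. Let $e_2=\min_\theta\|V_\theta-V^\pi\|_D$ and $e_\infty=\min_\theta\|V_\theta-V^\pi\|_\infty$.

**Theorem 4.8.** *Consider the instances satisfying Assumptions 1 and 2 with $|R_t|\le1$.*

*(a) For an accurate pilot, $\bar\theta=A^{-1}b$ satisfies*

$$\|V_{\bar\theta}-V^\pi\|_D\le c(2+p)\min\Big\{e_\infty,\ \sqrt{v(1+1/p)}\;\kappa^{p/2}e_2\Big\}.$$

*With probability at least $0.9$, Algorithm 2 meets this bound up to an additive $O(n^{-1/2})$, uniformly over the instances.*

*(b) Let $d=1$ and $\tau\ge H$. Suppose an estimator has $\|\hat V-V^\pi\|_D\le a\,e_2+u_n$ with probability at least $0.9$ on every instance, where $a\le\kappa^{p/2}/(2\sqrt{1+1/p})$. Then $u_n\ge\frac\gamma2(2n)^{-1/(2+2p)}$ for all large $n$.*

*Proof.* See Appendix A6. ∎

## 5 Related Work and Conclusion

The schedule form of the trace is due to Deb et al. (2021). Their proof that the TD matrix is definite uses on-policy stationarity, so invertibility remains an extra condition off-policy. Finite-sample bounds for TDC and least-squares TD depend on the conditioning of this matrix (Li et al., 2023; Perdomo et al., 2023). Emphatic TD gives a positive definite matrix, but its weights can have infinite variance (Sutton et al., 2016). Duan and Wainwright (2022) study the choice of multi-step weights on-policy.

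The closest algorithmic work is that of Chen, Khodadadian and Maguluri (2022) and Lim and Lee (2025). They show that a sufficiently long common lookahead stabilizes off-policy TD. Theorem 4.7 shows that this approach is not minimax optimal. Viewing the trace as an instrumental variable goes back to Bradtke and Barto (1996), and matrix weighting of moment equations is classical (Hansen, 1982). Our contribution here is the construction in Lemma 2.2 and Algorithm 3, with its worst-case variance bound.

Wang, Foster and Kakade (2021), Amortila, Jiang and Xie (2020), Zanette (2021), and Chen, Scherrer and Bartlett (2021) show that realizability and feature coverage allow exponential or infinite sample complexity. The device of letting a feature grow by $1/\gamma$ along a reward-free transition comes from this line of work. Corollary 4.6 gives matching bounds when the data form a trajectory with known importance ratios.

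Other results use stronger assumptions. Duan and Wang (2020) assume Bellman completeness, and Tkachuk, Szepesvári and Tan (2026) assume realizability for all policies together with state coverage. Jia et al. (2024) prove hardness for trajectory data under state coverage. An exponent that compares ratio growth with a forgetting rate also appears in the work of Hu and Wager (2023) on partially observed processes. Kolter (2011) and Amortila, Jiang and Szepesvári (2023) study approximation factors for one-step data.

We have determined the minimax rate of off-policy linear prediction and shown that it is attained by giving different directions different lookaheads. Our construction stores $d\times d$ matrices. Whether the same rate can be reached with memory linear in $d$ remains open, as does the corresponding rate for control.

# Appendix

## A1 Construction of the schedule

### A1.1 Proof of Lemma 2.1

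Given the history up to $s_t$, the ratio $\rho_t$ has second moment at most $\chi$. Conditioning successively at $t=k-1,\dots,0$ gives the first inequality.

Let $\phi^{(l)}$ be the $l$-th feature. Column $l$ of $M_k$ is $\gamma^k\mathbb E[\phi_0\,(P^k\phi^{(l)})(s_0)]$. The features are orthonormal, so Bessel's and Jensen's inequalities give

$$\|M_k\|_F^2\le\gamma^{2k}\sum_l\|P^k\phi^{(l)}\|_D^2\le\gamma^{2k}\,\mathbb E\big[(P^k\|\phi\|^2)(s_0)\big]\le\gamma^{2k}\kappa.\qquad∎$$

### A1.2 Proof of Lemma 2.2

We build subspaces $\{0\}=U_{-1}\subseteq U_0\subseteq\dots\subseteq U_J=\mathbb R^d$, and let $\Pi_j$ project onto $U_j\cap U_{j-1}^\perp$. Let $Y_j$ be the sum of the row spaces of $\Pi_iB_i$ over $i\le j$, with $Y_{-1}=\{0\}$. Note that $\dim Y_j\le\dim U_j$.

For $j=0,\dots,J-1$, let $U_j$ be spanned by:

- the subspace $U_{j-1}$;
- the $\min(d,q4^{j+1})$ leading left singular vectors of $B_{j+1}$;
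- the subspace $B_{j+1}Y_{j-1}$.

Then $\dim U_j\le2\dim U_{j-1}+q4^{j+1}$, so $\dim U_j\le8q4^j$ by induction. This also holds for $j=J$, because $d\le4^{J+1}$.

Fix $j\ge1$. The projection $\Pi_j$ annihilates the leading $\min(d,q4^j)$ left singular vectors of $B_j$. Hence

$$\|\Pi_jB_j\|^2\le\frac{\|B_j\|_F^2}{q4^j}.$$

Also $\Pi_jB_jY_{j-2}=\{0\}$, because $B_jY_{j-2}\subseteq U_{j-1}$. So the row spaces of the matrices $\Pi_jB_j$ with odd $j$ are mutually orthogonal, and so are those with even $j$. For every $x$, it follows that

$$\Big\|\sum_{j\ge1}\Pi_jB_jx\Big\|^2=\sum_{j\ge1}\|\Pi_jB_jx\|^2\le2\max_{j\ge1}\|\Pi_jB_j\|^2\,\|x\|^2.\qquad∎$$

## A2 Standard facts

By Assumption 2, the law of the chain after $g$ steps, from any state, is within total variation $\varphi(g)=2^{-\lfloor g/\tau\rfloor}$ of $d^\mu$.

**(F1)** Suppose each of $\ell$ blocks is preceded by a gap of at least $g$ steps. Their joint law is within total variation $\ell\varphi(g)$ of that of independent stationary blocks. This follows by coupling the first state of each block in turn.

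**(F2)** Let $X_t$ be a fixed vector- or matrix-valued function of $L$ consecutive transitions of a stationary trajectory. Then

$$\mathbb E\Big\|\frac1N\sum_{t=1}^NX_t-\mathbb EX_1\Big\|_F^2\le\frac{c(\tau+L)}N\,\mathbb E\|X_1\|_F^2.$$

Indeed, the inequality of Ibragimov (1962) gives $|\mathrm{Cov}(X,X')|\le2\sqrt{\varphi(g)\,\mathbb EX^2\,\mathbb EX'^2}$ for real functions of stretches $g$ steps apart. Apply it to each entry and sum over lags.

**(F3)** Let $\hat C$ be the average of $N$ independent copies of $\phi\phi^T$, where $\mathbb E\phi\phi^T=I$ and $\|\phi\|^2\le\kappa$. For $0<t\le1$, the matrix Chernoff bound (Tropp, 2012) gives

$$\Pr(\|\hat C-I\|>t)\le2d\,e^{-t^2N/(3\kappa)}.$$

## A3 Proof of Proposition 4.1

**(a)** By Lemma 2.1, $\mathbb E\|\gamma^m\rho_{0:m-1}\phi_0\phi_m^T\|_F^2\le v^md\kappa$ for every $m\ge0$. For averages of at least $N$ terms, (F2) and (6) give

$$\mathbb E\Big[\|\hat C-I\|_F^2+\sum_j\|\hat M_{m_j}-M_{m_j}\|_F^2\Big]\le\frac{\mathrm{poly}\cdot d\kappa^{1+p}}N.$$

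The claim follows from Markov's inequality.

**(b)** Since $W^TW=\hat C^{-1}$, we have $\|WW^T-I\|\le2\beta$ and $\|W\|^2\le1+2\beta\le2$. Lemma 2.1 and (5) give

$$\|B_j\|_F\le(1+2\beta)\big((1-\eta)2^j+\beta\big)\le(1-\eta/2)2^j.$$

Put $E_0=\Pi_0B_0$ and $E_1=\sum_{j\ge1}\Pi_jB_j$. Then $\|E_0\|_F\le1-\eta/2$, and Lemma 2.2 gives $\|E_1\|^2\le\eta/4$. The two matrices have orthogonal ranges, and $\eta\le1/2$. Hence

$$\|E_0+E_1\|^2\le(1-\eta/2)^2+\eta/4\le1-\eta/2.$$

By (4), $A=I-E_0-E_1+\Delta$, where

$$\Delta=WW^T-I+\sum_j\Pi_jW(\hat M_{m_j}-M_{m_j})W^T,\qquad \|\Delta\|\le4\beta=\frac\eta{16}.$$

Thus $\|I-A\|\le1-\eta/4+\eta/16\le1-\eta/8$, and $\|A^{-1}\|\le8/\eta$.

Next we bound the trace. For a unit vector $u$, Minkowski's inequality and Lemma 2.1 give

$$\sqrt{\mathbb E(u^Tz_t)^2}\le\sqrt2\sum_kv^{k/2}\|\Lambda_ku\|.$$

The right side is at most $\sqrt2S_L$ in general. It is at most $\sqrt2S_{m_j}$ when $u$ is in the range of $\Pi_j$. Therefore

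$$\|\mathbb Ez_tz_t^T\|\le2S_L^2,\qquad \mathbb E\|z_t\|^2\le16q\sum_j4^jS_{m_j}^2.\tag{8}$$

By (6), the last quantity is at most $\mathrm{poly}\cdot\Psi$.

Finally, let $F=E_1-\Delta$, so that $\|F\|\le1/2$ and $A=(I-F)-E_0$. Then

$$A^{-1}=(I-F)^{-1}+A^{-1}E_0(I-F)^{-1}.$$

The first term has operator norm at most $2$. The second has Frobenius norm at most $16/\eta$. By (8) and (6),

$$\mathbb E\|A^{-1}z_t\|^2\le8\,\mathbb E\|z_t\|^2+\frac{1024}{\eta^2}S_L^2\le\frac{c\,vH^2\Psi}{\eta^2p^2}.$$

Since $1/(\eta p)=1+2/p$, the proof is complete. ∎

## A4 Proof of Theorem 4.4

By (F1), at a cost of $0.02$, we treat the retained blocks as independent and stationary. Applying (F1) to the $N_0$ spaced states and then (F3), we have $\|\hat C-I\|\le\beta_1$ except with probability $0.02$. Condition on such a first block.

The projection $Q_j$ has rank $r_j\le q_14^j$ and is independent of the block that gives $\hat A_j$ and $\hat b_j$. Put $A_j=W(I-M_{m_j})W^T$ and $\xi_j=\hat b_j-\hat A_j\theta_*$. As in (8), the $m_j$-step trace projected by $Q_j$ has second moment at most $2r_jS_{m_j}^2$. As in the proof of Theorem 4.3, we obtain

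$$\mathbb E\|Q_j(\hat A_j-A_j)\|_F^2\le\frac{c(\tau+L)\chi\kappa\,r_jS_{m_j}^2}{N},\qquad \mathbb E\|Q_j\xi_j\|^2\le\frac{2\sigma^2r_jS_{m_j}^2}{N},$$

where $N\ge n/(4J+8)$ is the number of terms in an average.

We have $S_{m_j}^2\le\mathrm{poly}\cdot\kappa^p$. By (6) and Markov's inequality, except with probability $0.04$,

$$\|Q_j(\hat A_j-A_j)\|_F\le\beta_12^j\ \text{ for all }j,\qquad \sum_j\|Q_j\xi_j\|^2\le\frac{\mathrm{poly}\cdot\sigma^2\Psi}{n}.\tag{9}$$

The rest of the proof is deterministic. Write

$$Q_j(I-\hat A_j)=Q_j(I-WW^T)+\big[Q_jWM_{m_j}W^T-Q_j(\hat A_j-A_j)\big].$$

The first term has operator norm at most $2\beta_1$. By Lemma 2.1, (5) and (9), the bracket has Frobenius norm at most $(1-\eta/2)2^j$. In particular,

$$\|\Pi_0(I-\hat A_0)\|\le1-\eta/2+2\beta_1.$$

For $j\ge1$, either $\Pi_j=0$ or $r_{j-1}=q_14^{j-1}$. In the latter case, $\|\Pi_j(I-\hat A_j)\|$ is the $(r_{j-1}+1)$-th singular value of $Q_j(I-\hat A_j)$. By Weyl's inequality it is at most

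$$2\beta_1+\frac{2^j}{\sqrt{q_14^{j-1}}}\le4\beta_1.$$

So $\hat A=\sum_j\Pi_j\hat A_j$ satisfies

$$\|I-\hat A\|\le1-\eta/2+4\beta_1(J+1)\le1-\eta/4.$$

Since $\hat A(\hat\theta-\theta_*)=\sum_j\Pi_j\xi_j$ and $\Pi_j\preceq Q_j$,

$$\|V_{\hat\theta}-V^\pi\|_D^2\le2\|\hat\theta-\theta_*\|^2\le\frac{32}{\eta^2}\sum_j\|Q_j\xi_j\|^2.$$

The theorem follows from (9). ∎

## A5 Proof of Theorem 4.7

**The instance.** Let $\nu_0=1-1/\chi$, and let $m$ be the largest integer with $4r\gamma^{-2m}\le\nu_0\kappa$. The hypotheses give $m\ge1$. Use the ladder of Theorem 4.5 with $K=m+1$ and $\theta=0$, but with new features.

Let $Z$ be the $r\times r$ matrix with ones on the superdiagonal and zeros elsewhere. Let $G$ be the $d\times d$ matrix with upper-left block $I-Z$ and zeros elsewhere. Set

$$\phi(0,x)=x,\qquad \phi(k,x)=\gamma^{-k}G^Tx\ \ (1\le k\le m),\qquad \phi(m+1,x)=0.$$

Then $C\succeq\nu_0I$. The leverage is at most $\max(d,4r\gamma^{-2m})/\nu_0\le\kappa$.

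**The matrices of a schedule.** Put $h_k=\gamma^k\lambda_1\cdots\lambda_k$. At depth $k\le m$, the last $k$ ratios equal $\chi$ and the one before them is zero. The trace there is

$$\sum_{j\le k}h_j\chi^j\phi(k-j,x).$$

Under *continue*, $\phi_t-\gamma\phi_{t+1}$ equals $(I-G^T)x$ at depth $0$, equals $\gamma^{-m}G^Tx$ at depth $m$, and vanishes at other depths. With $g_j=v^{-m}h_j(\gamma\chi)^j$, we get

$$\frac A{\nu_0}=I-G+g_mG+\Big(\sum_{j<m}g_j\Big)G^TG.$$

This matrix is block diagonal, and its lower block is the identity. Call its upper block $T$, and let $g=\sum_{j\le m}g_j$. Then $T-Z$ is tridiagonal, has entries at most $2g$ in absolute value, and has norm at most $4g$.

Depth $0$ alone gives $\Gamma\succeq\sigma^2\nu_0I$. For $i>r$, depths $0,\dots,m$ give $\Gamma_{ii}\ge\sigma^2\nu_0\sum_{k\le m}h_k^2\chi^k$. We may assume $A$ is invertible.

**Case $g\le0.01$.** A diagonal similarity multiplies the superdiagonal of $T$ by $0.1$ and its subdiagonal by $10$. The resulting absolute row sums are at most $0.102+0.02+0.2<1/3$. So $|\det T|\le3^{-r}$.

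The $r-1$ largest singular values of $T$ are at least $0.96$, because those of $Z$ equal one. The smallest is therefore at most $2^{-r}$. Hence

$$\mathrm{Risk}(\lambda)\ge\sigma^2\nu_0^2\|A^{-1}\|^2\ge\sigma^24^r\ge\sigma^2d\kappa^p.$$

**Case $g>0.01$.** We have $gv^m=\sum_{j\le m}h_j\chi^{j/2}v^{j/2}$. By the Cauchy–Schwarz inequality,

$$\sum_{k\le m}h_k^2\chi^k\ge g^2(1-1/v)v^m.$$

Counting only the coordinates $i>r$, we obtain

$$\mathrm{Risk}(\lambda)\ge10^{-4}\sigma^2(d-r)(1-1/v)v^m.$$

The claim follows from $d-r\ge d/2$ and $v^m\ge v^{-1}(\nu_0\kappa/(4r))^p$. ∎

## A6 Proof of Theorem 4.8

**(a)** Fix $\theta$ and let $\zeta=V^\pi-V_\theta$. Given $s_0$, the importance-weighted sum of the first $m$ discounted TD errors has mean $(\zeta-\gamma^mP^m\zeta)(s_0)$. Hence

$$A(\bar\theta-\theta)=\mathbb E[\psi_0\zeta(s_0)]-\sum_j\gamma^{m_j}\Pi_j\mathbb E[\psi_0(P^{m_j}\zeta)(s_0)].$$

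By Bessel's inequality and the orthogonality of the $\Pi_j$,

$$\|A(\bar\theta-\theta)\|\le\sqrt2\,\|\zeta\|_D+\sqrt2\Big(\sum_j\gamma^{2m_j}\|P^{m_j}\zeta\|_D^2\Big)^{1/2}.$$

We bound the sum in two ways.

- We have $\|P^m\zeta\|_D\le\|\zeta\|_\infty$, and (5) gives $\sum_j\gamma^{2m_j}\le\sum_j4^j/\kappa\le4/3$.
- Applying Cauchy–Schwarz to $(P^m\zeta)(s_0)=\mathbb E[\rho_{0:m-1}\zeta(s_m)\mid s_0]$ gives $\|P^m\zeta\|_D^2\le\chi^m\|\zeta\|_D^2$. We then use the second bound in (6).

The bound on $\bar\theta$ now follows from $\|A^{-1}\|\le8/\eta$ and the triangle inequality.

For the sample solution, the proof of Theorem 4.3 gives $\|\hat\theta-\bar\theta\|\le2\|A^{-1}(\hat b-\hat A\bar\theta)\|$ on the same events. The vector $\hat b-\hat A\bar\theta$ is a centered time average. Its terms have second moments bounded in terms of $\gamma$, $\chi$ and $\kappa$ alone. So (F2) gives the uniform $O(n^{-1/2})$ bound.

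**(b)** Let $m$ be the largest integer with $\gamma^{-2m}\le\kappa$. Let $K$ be the least integer with $\chi^K\ge2n$, so that $K>m$ for large $n$. Use the ladder with the single feature $\gamma^{-\min(k,m)}x$, which has leverage at most $\kappa$.

Let all rewards be zero, except that continuing at depth $K$ pays $\pm(1-\gamma)x$. The sign specifies the instance. Then $V^\pi(k,x)=\pm\gamma^{K-k}x$. The coefficient $\pm\gamma^K$ fits this exactly at depths $k\le m$, so

$$e_2^2\le\gamma^{2K}(1-1/\chi)\sum_{k>m}v^{-k}\le\gamma^{2K}\kappa^{-p}(1+1/p).$$

Here we used $v^{m+1}>\kappa^p$ and $(1-1/\chi)/(1-1/v)\le\log\chi/\log v=1+1/p$. Thus $a\,e_2\le\gamma^K/2$.

The two instances give the same data unless depth $K$ is visited, which has probability at most $n\chi^{-K}\le1/2$. Their value functions are at distance at least $2\gamma^K$. On one of them, the error is therefore at least $\gamma^K$ with probability at least $1/4$. This forces

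$$u_n\ge\frac{\gamma^K}2\ge\frac\gamma2(2n)^{-1/(2+2p)}.\qquad∎$$

## A7 Remarks on the results

**Remark 1.** The hard instances behind (7) have $\theta\to0$ as $n\to\infty$. So the large-sample rate is unchanged if a bound on $V^\pi$ is known. The statement $\mathcal R_n=\infty$ does use the absence of such a bound. With one, the sample complexity at coarse accuracy can be smaller than (1).

**Remark 2.** If $\gamma^2\chi<1$, then $S_m\le1/(1-\sqrt v)$ for all $m$. A single long return then has asymptotic error of order $d/n$, with no dependence on $\kappa$. This is why we assume $p>0$. The factor $(1+1/p)^2$ means that our bounds do not match uniformly as $p\downarrow0$.

**Remark 3.** Theorem 4.7 concerns schedules that depend only on the lag. It does not cover state-dependent $\lambda$ or emphatic weights. Theorem 4.5 covers all estimators, including these.
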